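\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Regret Bound for Cooperative Multi-Agent Constrained Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound that Afsharrad, Oftadeh, Moradipari and Lall state for MA-OPLB, an algorithm by which $N$ networked agents solve a linear bandit problem under an expected-cost constraint. The proof does not require the confidence regions to be valid simultaneously. It bounds the mean amount by which the estimation error exceeds the confidence width, adds that amount to the regret, and applies Markov's inequality once. In every dimension $d\ge2$ this gives the stated constants and the stated probability $1-\delta$, with the original confidence radii and with unbounded sub-Gaussian noise. For $d=1$ we show that the original statement is false, and that it holds once $d$ is replaced by $2$.
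\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks a vector and receives a noisy reward whose mean is linear in that vector. Afsharrad et al.\ \cite{source} consider a networked version with a constraint. All $N$ agents play the same action, each sees only its own reward and cost, and messages pass only between neighbors. The network seeks the largest average reward subject to an expected average cost of at most $\tau$. The main result of \cite{source}, its Theorem~2, bounds the regret of an algorithm called MA-OPLB. This paper gives a simpler proof of that theorem.

For an example, think of a chain of stores that runs one promotion at a time. Each store measures its own sales and expenses and compares them with those of nearby stores, while the budget applies to the chain as a whole.

\textbf{Linear Bandits.} The standard analysis \cite{abbasi} uses the method of mixtures \cite{pena} and a stopping time to make the confidence ellipsoids valid at all times, and then sums their widths with a log-determinant potential. We borrow the Gaussian mixture, at a fixed time only, and the potential. The idea of paying for confidence failures in expectation and then applying Markov's inequality appears in Li et al.\ \cite{li}, building on \cite{moss}. Their algorithm uses independent layers of data and action-dependent confidence levels, and MA-OPLB has neither.

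\textbf{Constrained Bandits.} MA-OPLB is built on OPLB \cite{clb}, and \cite{source} quotes the regret theorem of \cite{clb} as its main step. The proof of that theorem projects the cost estimate orthogonally to a known safe action, compares the resulting pseudo-inverse norm with the original norm, and computes a feasible mixture of the optimal policy and the safe action. The projection is kept in \cite{jmlr,amani}. We also move the optimal policy toward the safe action, an idea from \cite{safets,clb}, but we need neither the projection nor a formula for the mixture.

\textbf{Multi-agent Stochastic Bandits.} The Chebyshev consensus routine and its accuracy bound are taken from \cite{dcsb}. The episodes and the confidence radius come from \cite{malb}. Both \cite{malb} and \cite{source} control the consensus error by taking the vector of noisy observations to have norm at most $N$. We do not assume this.

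Our proof rests on one observation. The chance that a confidence ellipsoid fails scales with the square root of the determinant of the design matrix, while the harm of a failure scales with the inverse square root of its smallest eigenvalue. That eigenvalue cancels in the product, so the expected harm in episode $s$ is of order $\delta/\sqrt s$. Expectations add, and hence we need no stopping time and no union bound over agents, signals or episodes. This is also why we reach probability $1-\delta$, whereas the theorem quoted from \cite{clb} gives $1-2\delta$ even for one agent. Apart from elementary facts, the only result we use without proof is Hoeffding's lemma.

\section{Preliminaries}

\textbf{Notations.} We write $\|x\|_A=\sqrt{x^\top Ax}$ for positive definite $A$, and $t_+=\max(t,0)$. The all-ones vector is $\one$. A policy $\pi$ is a distribution over actions, and $x_\pi$ is its mean. A random variable $\xi$ has \emph{variance proxy} $v$ if $\E e^{\alpha\xi}\le e^{\alpha^2v/2}$ for all real $\alpha$. Hoeffding's lemma says that a centered variable confined to an interval of length $\kappa$ has variance proxy $\kappa^2/4$.

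\section{Problem Formulation}

\textbf{Local bandit problems.} In round $t$ the agents play a common action $x\in\mathcal D_t\subset\mathbb R^d$. Agent $i$ observes the reward $x^\top\theta_*^i+\eta^i_{r,t}$ and the cost $x^\top\mu_*^i+\eta^i_{c,t}$.

\textbf{The global bandit problem.} Let $\theta_*=\frac1N\sum_i\theta^i_*$ and $\mu_*=\frac1N\sum_i\mu^i_*$. A policy $\pi$ is feasible if $x_\pi^\top\mu_*\le\tau$. If the network follows $\pi$ in round $t$, and $\pi^*$ is the feasible policy on $\mathcal D_t$ with the largest mean reward, then the regret of the round is $(x_{\pi^*}-x_\pi)^\top\theta_*$. The sum over $T$ rounds is $\mathcal R(T)$. As in \cite{source}, all maxima are taken to be attained.

\textbf{Network structure.} The $N\ge2$ agents communicate through a symmetric doubly stochastic matrix $W$. Its eigenvalues on $\one^\perp$ have largest absolute value $|\lambda_2|<1$.

\textbf{Assumptions.} The constants $R,S,L$ below are positive and known.

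\begin{assumption}\label{a1}
Given the past and the current action, the $N$ reward noises are independent and each has variance proxy $R^2$. The same holds for the $N$ cost noises.
\end{assumption}
\begin{assumption}
$\|\theta_*^i\|\le S$ and $\|\mu_*^i\|\le S$ for every $i$.
\end{assumption}
\begin{assumption}
Every action has norm at most $L$.
\end{assumption}
\begin{assumption}\label{a4}
Every action $x$ has $x^\top\theta_*\in[0,1]$ and $x^\top\mu_*\in[0,1]$.
\end{assumption}
\begin{assumption}\label{a5}
A known action $x_0$ lies in every $\mathcal D_t$ and has known cost $x_0^\top\mu_*=c_0<\tau$.
\end{assumption}

These are the assumptions of \cite{source}. Independence across agents is implicit there: it enters when the averaged noise is given variance proxy $R^2/N$. We put
\[
\sigma=R/\sqrt N,\qquad g=\tau-c_0,\qquad \rho=1+2/g .
\]

\section{Algorithm description}

MA-OPLB has parameters $\delta\in(0,1)$ and $\lambda\ge\max(1,L^2)$. Episode $s$ consists of one round of action selection followed by
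\[
q(s)=\left\lceil\frac{\log(2Ns)}{\sqrt{2\log(1/|\lambda_2|)}}\right\rceil
\]
rounds of communication. One action $x_s\sim\pi_s$ is played throughout, so $\pi_s$ is the policy of every round of the episode. The decision set is constant within an episode. This too is implicit in \cite{source}, and it is necessary, since a better action offered only during communication would force linear regret.

\textbf{Exploration-exploitation phase.} After $n$ episodes, agent $i$ holds approximations $y_k^i$ and $z_k^i$ to the average reward and cost of each episode $k\le n$. It forms
\[
\Sigma_n=\lambda I+\sum_{k\le n}x_kx_k^\top,\qquad
\hat\theta^i_n=\Sigma_n^{-1}\sum_{k\le n}x_ky^i_k,\qquad
\hat\mu^i_n=\Sigma_n^{-1}\sum_{k\le n}x_kz^i_k .
\]
Its confidence regions are the $\|\cdot\|_{\Sigma_n}$-balls of radius $\rho\beta_n$ around $\hat\theta_n^i$ and of radius $\beta_n$ around $\hat\mu^i_n$, where
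\begin{equation}\label{eq:beta}
\beta_n=\sigma\sqrt{d\log\frac{1+nL^2/\lambda}{\delta}}+\sqrt\lambda S+\frac{L}{\sqrt\lambda}.
\end{equation}
To begin episode $s=n+1$, a coordinator who receives no feedback draws an agent $i=a(s)$ independently of the past. That agent maximizes the reward jointly over its reward region and its admissible policies. Equivalently, $\pi_s$ maximizes $U(x_\pi)$ over admissible $\pi$, where
\[
U(x)=x^\top\hat\theta^i_n+\rho\beta_n\|x\|_{\Sigma_n^{-1}} .
\]
The admissible set is not written out in \cite{source}. We allow any set that contains the point mass at $x_0$ and every policy that is feasible throughout the cost region, that is, every $\pi$ with
\begin{equation}\label{eq:safe}
x_\pi^\top\hat\mu^i_n+\beta_n\|x_\pi\|_{\Sigma_n^{-1}}\le\tau .
\end{equation}
This covers the set consisting of just these policies. It also covers the larger set that uses $c_0$ in the manner of OPLB, by testing feasibility only against those $\mu$ in the cost region with $x_0^\top\mu=c_0$.

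\textbf{Communication phase.} Let $p_q$ be the Chebyshev polynomial of the first kind of degree $q$. The agents apply the matrix
\[
P_s=p_{q(s)}(W/|\lambda_2|)\,/\,p_{q(s)}(1/|\lambda_2|)
\]
to the vectors of rewards and costs observed in the first round of the episode. The $i$th entries of the results are $y^i_s$ and $z^i_s$. If $\lambda_2=0$, we use the limiting values $q(s)=1$ and $P_s=W$.

We view the consensus error as a small bias together with a small increase in variance. Lemma~\ref{lem:mix} and Theorem~\ref{thm:est} are stated for rewards, and they hold for costs with the same proofs.

\begin{lemma}\label{lem:mix}
Fix an agent $i$, and let $\epsilon_k=1/(4k^2)$. Then $y^i_k=x_k^\top\theta_*+b_k+\xi_k$, where
\[
b_k^2\le\epsilon_kL^2(S^2-\|\theta_*\|^2)
\]
and, given the past and $x_k$, the noise $\xi_k$ has variance proxy $(1+\epsilon_k)\sigma^2$.
\end{lemma}
\begin{proof}
The symmetric matrix $P_k$ fixes $\one$, and its norm on $\one^\perp$ is at most $1/(Nk)$. This is clear if $\lambda_2=0$. Otherwise write $1/|\lambda_2|=\cosh\gamma$ with $\gamma>0$. From $\cosh\gamma\le e^{\gamma^2/2}$ we get $q(k)\gamma\ge\log(2Nk)$. Hence the denominator of $P_k$ is $\cosh(q(k)\gamma)\ge Nk$, while $|p_{q(k)}|\le1$ on $[-1,1]$.

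Row $i$ of $P_k$ is therefore $\one/N+h$, where $h=P_k(e_i-\one/N)$ is orthogonal to $\one$ and
\[
\|h\|^2\le\frac{1-1/N}{N^2k^2}\le\frac{\epsilon_k}N .
\]
The noise has variance proxy $R^2(1/N+\|h\|^2)$ by Assumption~\ref{a1}. The bias is $b_k=\sum_jh_j\,x_k^\top(\theta^j_*-\theta_*)$. Its bound follows from Cauchy--Schwarz and $\sum_j\|\theta_*^j-\theta_*\|^2\le N(S^2-\|\theta_*\|^2)$.
\end{proof}

\section{Regret Analysis}

We first bound the mean amount by which an estimate overshoots its confidence width. We then bound the regret of one round in terms of this overshoot, and sum over the rounds.

\begin{theorem}\label{thm:est}
Let $d\ge2$. For each agent $i$ and each $n\ge0$ there is a random variable $\Delta\ge0$, determined by the first $n$ episodes, such that
\begin{equation}\label{eq:est}
|x^\top(\hat\theta^i_n-\theta_*)|\le\beta_n\|x\|_{\Sigma_n^{-1}}+\Delta
\quad\text{whenever }\|x\|\le L,
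\qquad\text{and}\qquad
\E\Delta\le\frac{3\sigma\delta}{2\sqrt{n+1}} .
\end{equation}
\end{theorem}
\begin{proof}
All sums run over $k\le n$. Put $u=nL^2/\lambda$ and $Z=\sum\xi_kx_k$, and note that $\sum\epsilon_k\le\sum\frac1{4k^2-1}=\frac n{2n+1}$.

\emph{Bias.} We have $\Sigma_n(\hat\theta^i_n-\theta_*)=Z+\sum b_kx_k-\lambda\theta_*$. For every $v$, Cauchy--Schwarz, Lemma~\ref{lem:mix} and $L^2\le\lambda$ give
\[
\Big|\sum b_k\,v^\top x_k-\lambda v^\top\theta_*\Big|
\le\|v\|_{\Sigma_n}\Big(\sum b_k^2+\lambda\|\theta_*\|^2\Big)^{1/2}
\le\sqrt\lambda S\,\|v\|_{\Sigma_n}.
\]
(The first step is the usual treatment of a misspecified linear model \cite{zanette}.) Hence
\begin{equation}\label{eq:bias}
\|\hat\theta^i_n-\theta_*\|_{\Sigma_n}\le\|Z\|_{\Sigma_n^{-1}}+\sqrt\lambda S .
\end{equation}

\emph{Noise.} We let part of the regularizer absorb the extra variance. Set
\[
\lambda'=\frac{n+1}{2n+1}\lambda,\qquad H=\lambda'I+\sum(1+\epsilon_k)x_kx_k^\top .
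\]
Since $x_kx_k^\top\preceq\lambda I$, we have $H\preceq\Sigma_n$. The eigenvalues $1\le\omega_1\le\dots\le\omega_d$ of $H/\lambda'$ satisfy
\[
\sum_{j=1}^d(\omega_j-1)\le\Big(n+\frac n{2n+1}\Big)\frac{L^2}{\lambda'}=2u .
\]
For fixed $v$, successive conditioning and Lemma~\ref{lem:mix} give $\E\exp\big(v^\top Z/\sigma-\frac12v^\top(H-\lambda'I)v\big)\le1$. Average over $v\sim\mathcal N(0,I/\lambda')$ and complete the square. With $Q=\|Z\|^2_{H^{-1}}/\sigma^2$, the result is
\[
\E M\le1,\qquad\text{where } M=\frac{e^{Q/2}}{\sqrt{\omega_1\cdots\omega_d}} .
\]

\emph{Overshoot.} Let $G=d\log\frac{1+u}\delta$. Since $t_+\le e^{t-1}$,
\[
\|Z\|_{\Sigma_n^{-1}}\le\sigma\sqrt Q\le\sigma\sqrt G+\sigma\sqrt{(Q-G)_+}\le\sigma\sqrt G+\sigma e^{(Q-G-1)/2}.
\]
Also $\|x\|_{\Sigma_n^{-1}}\le L/\sqrt{\lambda'\omega_1}$ when $\|x\|\le L$. By \eqref{eq:bias}, the first part of \eqref{eq:est} holds with
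\[
\Delta=\frac{\sigma L\,e^{(Q-G-1)/2}}{\sqrt{\lambda'\omega_1}}
=\sigma\delta^{d/2}M\left(\frac{L^2}{e\lambda'}\cdot\frac{\omega_2\cdots\omega_d}{(1+u)^d}\right)^{1/2}.
\]
The smallest eigenvalue has cancelled. By the AM--GM inequality,
\[
\omega_2\cdots\omega_d\le\Big(1+\frac{2u}{d-1}\Big)^{d-1}\le2(1+u)^{d-1}.
\]
Finally $\lambda'\ge\lambda/2$, $1+u\ge(n+1)L^2/\lambda$ and $\delta^{d/2}\le\delta$. So $\Delta\le2\sigma\delta M/\sqrt{e(n+1)}$, and $2/\sqrt e<3/2$.
\end{proof}

\begin{remark}
Since $\omega_1\cdots\omega_d\le(1+2u/d)^d\le(1+u)^d$, the event $M\le1/\delta$ implies $Q\le G$. By \eqref{eq:bias}, each confidence region then contains its parameter with probability at least $1-\delta$. This recovers Theorem~1 of \cite{source} for $d\ge2$, although we will not use it.
\end{remark}

The next two lemmas hold on every sample path.

\begin{lemma}\label{lem:round}
Let $\Delta_{r,s}$ and $\Delta_{c,s}$ be the reward and cost overshoots of Theorem~\ref{thm:est} for $i=a(s)$ and $n=s-1$. Each round of episode $s$ has regret at most
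\[
(\rho+1)\beta_{s-1}\|x_{\pi_s}\|_{\Sigma_{s-1}^{-1}}+2\Delta_{r,s}+\Delta_{c,s}/g .
\]
\end{lemma}
\begin{proof}
Drop the indices on the estimates and overshoots. Write $w(x)=\beta_{s-1}\|x\|_{\Sigma_{s-1}^{-1}}$ and $x(\nu)=(1-\nu)x_{\pi^*}+\nu x_0$. A continuous map of $[0,1]$ to itself has a fixed point, so there is a $\nu\in[0,1]$ with
\[
\nu=\min\{1,\ (2w(x(\nu))+\Delta_c)/g\}.
\]
The mixture of $\pi^*$ and $x_0$ with mean $z=x(\nu)$ is admissible. Indeed, if $\nu=1$ it is the point mass at $x_0$. If $\nu<1$ it satisfies \eqref{eq:safe}, because
\[
z^\top\hat\mu+w(z)\le z^\top\mu_*+2w(z)+\Delta_c\le(\tau-\nu g)+\nu g=\tau .
\]
Thus $U(z)\le U(x_{\pi_s})$. By Assumption~\ref{a4}, \eqref{eq:est} and $\rho=1+2/g$,
\begin{align*}
x_{\pi^*}^\top\theta_*\le z^\top\theta_*+\nu
&\le z^\top\hat\theta+w(z)+\Delta_r+(2w(z)+\Delta_c)/g\\
&=U(z)+\Delta_r+\Delta_c/g .
\end{align*}
It remains to note that $U(x_{\pi_s})\le x_{\pi_s}^\top\theta_*+(\rho+1)w(x_{\pi_s})+\Delta_r$, again by \eqref{eq:est}.
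\end{proof}

The following is the potential argument of \cite[Lemma~11]{abbasi}. Running it with half the regularizer removes the usual factor $2$.

\begin{lemma}\label{lem:pot}
Let $d\ge2$ and $w_s=\|x_s\|_{\Sigma_{s-1}^{-1}}$. Then $\sum_{s\le n}w_s^2\le d\log(1+nL^2/\lambda)$.
\end{lemma}
\begin{proof}
Put $B_s=\Sigma_s-\frac\lambda2I$. Then $0\prec B_{s-1}\preceq\Sigma_{s-1}-\frac12x_sx_s^\top$ and $w_s\le1$, so the Sherman--Morrison formula gives
\[
\frac{\det B_s}{\det B_{s-1}}=1+x_s^\top B_{s-1}^{-1}x_s\ge1+\frac{w_s^2}{1-w_s^2/2}=\frac{1+w_s^2/2}{1-w_s^2/2}\ge e^{w_s^2}.
\]
Multiply over $s$. By AM--GM, $\det B_n/\det B_0\le(1+2nL^2/(d\lambda))^d\le(1+nL^2/\lambda)^d$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a5} hold, with $d\ge2$, $\lambda\ge\max(1,L^2)$ and $\delta\in(0,1)$. Let $m$ be the episode containing round $T$, and put
\[
T'=\frac T{1+q(1)},\qquad \Gamma=d\log\Big(1+\frac{T'L^2}\lambda\Big).
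\]
With probability at least $1-\delta$, MA-OPLB satisfies
\begin{equation}\label{eq:main}
\mathcal R(T)\le(\rho+1)\beta_{T'}\sqrt{T(1+q(m))}\left(\sqrt{2\Gamma}+\frac L{\sqrt\lambda}\sqrt{\frac12\log\frac1\delta}\right)+q(m),
\end{equation}
and consequently
\begin{equation}\label{eq:source}
\mathcal R(T)\le\left(\frac{2L(\rho+1)\beta_{T'}}{\sqrt\lambda}\sqrt{2T'\log\frac1\delta}+(\rho+1)\beta_{T'}\sqrt{2T'\Gamma}+1\right)\big(1+q(m)\big).
\end{equation}
\end{theorem}
\begin{proof}
Write $\beta=\beta_{T'}$, $\kappa=L/\sqrt\lambda$, $\ell_s=1+q(s)$ and $A=\sqrt{T\ell_m}$. Since $T\le T'\ell_m$, we have $A\le\ell_m\sqrt{T'}$, so \eqref{eq:main} implies \eqref{eq:source}.

If $\Gamma\le8$, the bound is trivial. Indeed, $u=T'\kappa^2$ then has $\log(1+u)\le4$, so concavity gives $u\le\frac{e^4-1}4\log(1+u)\le8\Gamma$. Mean rewards lie in $[0,LS]$ and $T\le A\sqrt{T'}$, so
\[
\mathcal R(T)\le TLS\le\sqrt\lambda S A\sqrt u\le2\beta A\sqrt{2\Gamma}\le(\rho+1)\beta A\sqrt{2\Gamma}.
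\]

Now let $\Gamma>8$. Sums over $s$ run over the episodes completed by round $T$. Their number is deterministic and at most $T'$. An unfinished episode adds at most $q(m)$ to the regret. Round $t$ lies in an episode of index at least $t/\ell_m$, so
\[
\sum_s\ell_s^2\le A^2,\qquad \sum_s\frac{\ell_s}{\sqrt s}\le\sum_{t\le T}\sqrt{\ell_m/t}\le2A .
\]
Let $\bar w_s=\E_{x\sim\pi_s}\|x\|_{\Sigma_{s-1}^{-1}}$, which is at least $\|x_{\pi_s}\|_{\Sigma_{s-1}^{-1}}$ by Jensen's inequality. Define
\[
X=\sum_s\ell_s(\bar w_s-w_s),\qquad D=\sum_s\ell_s\,\frac{2\Delta_{r,s}+\Delta_{c,s}/g}{\rho+1}.
\]
Lemma~\ref{lem:pot} and Cauchy--Schwarz give $\sum_s\ell_sw_s\le A\sqrt\Gamma$. Hence, by Lemma~\ref{lem:round},
\begin{equation}\label{eq:path}
\mathcal R(T)\le(\rho+1)\big(\beta A\sqrt\Gamma+\beta X+D\big)+q(m).
\end{equation}

Because $a(s)$ is independent of the first $s-1$ episodes, Theorem~\ref{thm:est} bounds the means of $\Delta_{r,s}$ and $\Delta_{c,s}$ by $3\sigma\delta/(2\sqrt s)$. As $2+1/g\le\rho+1$, it follows that $\E D\le3\sigma A\delta$.

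Given everything before the draw of $x_s$, the variable $w_s\in[0,\kappa]$ has mean $\bar w_s$. By Hoeffding's lemma and successive conditioning, $V=\delta\exp(\alpha X-\alpha^2\kappa^2A^2/8)$ has $\E V\le\delta$. Take $\alpha=\sqrt{8\log(1/\delta)}/(\kappa A)$. Then the inequality $\log V\le V-1$ reads
\[
X\le\kappa A\sqrt{\tfrac12\log(1/\delta)}+(V-1)/\alpha .
\]

The nonnegative variable $\beta V/\alpha+D$ has mean at most $\delta(\beta/\alpha+3\sigma A)$. By Markov's inequality, it is at most $\beta/\alpha+3\sigma A$ with probability at least $1-\delta$. On that event,
\[
\beta X+D\le\beta\kappa A\sqrt{\tfrac12\log(1/\delta)}+3\sigma A .
\]
Finally, $\beta\ge\sigma\sqrt\Gamma$ and $\Gamma>8$ give $3\sigma\le\frac38\beta\sqrt\Gamma$. Since $1+\frac38<\sqrt2$, \eqref{eq:path} yields \eqref{eq:main}.
\end{proof}

Letting $X$ and $D$ share one Markov inequality is the argument behind the subadditivity of conditional value at risk, in the variational form of \cite{cvar}.

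\begin{remark}
Inequality \eqref{eq:source} is Theorem~2 of \cite{source}, with two points of notation settled as follows.

First, the last factor there has a free episode index $s$. We take $s=m$. A larger value, such as the $s=T$ of \cite{malb}, only weakens the claim.

Second, we take $q$ to be the integer used by the algorithm and by the proof in \cite{source}. The statement there displays the unrounded value $\tilde q(s)=\log(2Ns)/\sqrt{2\log(1/|\lambda_2|)}$, and its $\tilde q(1)$ omits a square root that is present in \cite{malb}. The unrounded form also follows from \eqref{eq:main}, for every $s\ge m$ with $\log s\ge\sqrt{2\log(1/|\lambda_2|)}$. For such $s$ we have $1+\tilde q(1)\le\tilde q(s)$ and $q(m)\le1+\tilde q(s)$, and therefore $(1+q(m))(1+\tilde q(1))\le(1+\tilde q(s))^2$.
\end{remark}

\section{The one-dimensional case}

For $d=1$, append a zero coordinate to every action and parameter. The estimates and the norms $\|x\|_{\Sigma_n^{-1}}$ are unaffected. So Theorem~\ref{thm:main} holds with $d$ replaced by $2$ in \eqref{eq:beta} and in $\Gamma$.

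Some correction is unavoidable, because \eqref{eq:source} is false for $d=1$. Fix any network. Let $\mathcal D_t=\{0,1\}$, $x_0=0$, $\theta^i_*=1$, $\mu^i_*=0$ and $R=S=L=\lambda=1$, with independent standard normal reward noise and no cost noise. For $b\to\infty$, take
\[
\delta=e^{-Nb^2},\qquad\tau=b^2,\qquad T=\lceil b^5\rceil .
\]
Then $\rho\beta_n=b+O(1)$ uniformly in $n\le T$, and every policy satisfies \eqref{eq:safe} for large $b$. So the algorithm plays $1$ if $U(1)>0$ and plays $0$ if $U(1)<0$.

Consider the event that all $2N$ reward noises used in the first two episodes lie within $1$ of $-0.9b$. Its probability is $\exp(-0.81Nb^2+O(b))$, which exceeds $\delta$ for large $b$. On this event $y_1^i$ and $y_2^i$ equal $-0.9b+O(1)$ for every $i$. Up to $O(1)$, the values of $U(1)$ in episodes $1$, $2$ and $3$ are then
\[
b>0,\qquad(1/\sqrt2-0.45)\,b>0,\qquad(1/\sqrt3-0.6)\,b<0 .
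\]
Playing $0$ changes neither the estimates nor $\Sigma_n$, so the network plays $0$ from episode $3$ until round $T$. Its regret is $T-O(1)$, while the right side of \eqref{eq:source} is $O(b^2\sqrt T\log T)=o(T)$.

\section{Conclusion and future work}

The regret bound for MA-OPLB follows from a fixed-time estimate of the mean overshoot, two pathwise inequalities, Hoeffding's lemma, and one application of Markov's inequality. The proof uses neither the term $L/\sqrt\lambda$ in the radius nor the condition $\lambda\ge1$. It also improves the factor $(1+q(m))\sqrt{T'}$ of \cite{source} to $\sqrt{T(1+q(m))}$. It does rely on the coordinator choosing agents without looking at the data. We leave open whether the same constants hold for an adaptive coordinator.

\end{document}
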